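\documentclass{amsart}
\usepackage{amssymb}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Entropy and benign overfitting in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{37N40, 60B20, 62J07, 68T07}
\keywords{Deep linear network, Entropic regularization, Matrix sensing, Matrix completion, Benign overfitting}

\begin{abstract}
We determine the outcome of training a deep linear network (DLN) on noisy measurements of a low-rank matrix when the loss is regularized by a free energy of Chen, Kotwal and Menon: the nuclear norm minus a multiple of the Boltzmann entropy. The objective is neither convex nor spectral. We treat $m$ Gaussian measurements of a $d\times d$ matrix of rank $r$ in the whole range $rd\ll m\ll d^2$, at every depth and for almost every initial condition.

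The gradient flow fits the data at every temperature, but its limit has three phases. At high temperature the singular values collapse to a Dirac mass and the test error does not vanish. At intermediate temperature they follow a deformed quarter-circle law, and the test error is $O(rd/m+m/d^2)$, the optimal order for an estimator that fits the data. At low temperature the law has a heavy tail and a condensate, and fitting the noise costs $(m/d^2)^{2/5}$ instead of $m/d^2$. For matrix completion we obtain the same three laws, and recovery in the intermediate phase.
\end{abstract}

\maketitle

\section{Overview}

\subsection{Background}
A deep linear network (DLN) of depth $N\ge2$ represents a real $d\times d$ matrix as a product $X=W_N\cdots W_1$. For balanced weights, training is a gradient flow on the invertible matrices $\mathfrak M_d$ with respect to a metric $g^N$ \cite{ACH,BRTW}. The balanced factorizations of $X$ form a group orbit. Menon and Yu \cite{MY} showed that its log-volume is, up to a constant,
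\begin{equation}\label{eq:S}
S_N(X)=\frac12\sum_{i<j}\log\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^{2/N}-\sigma_j^{2/N}},
\end{equation}
where $\sigma_1\ge\dots\ge\sigma_d$ are the singular values of $X$. Chen, Kotwal and Menon \cite{CKM} proposed this entropy as a mechanism for selecting among the many matrices that fit given data. They studied the flow
\begin{equation}\label{eq:flow}
\dot X=-\grad_{g^N}F(X)=-\sum_{p=1}^N(XX^T)^{\frac{N-p}N}\,dF(X)\,(X^TX)^{\frac{p-1}N}
\end{equation}
of a free energy $F=E-\beta^{-1}S_N$. For a class of convex energies that depend only on $\sigma$, they proved that the minimizers are multiples of orthogonal matrices. They left two questions open \cite[\S8.2, \S8.3]{CKM}. What does the entropy do when $E$ comes from a learning task? And can the singular values have an extended limit law as $d\to\infty$, as they do in random matrix theory?

We show that these questions have a common answer. Noise in the data spreads out the singular values when the temperature is below an explicit threshold, and this is also the threshold for recovering the target.

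Fitting noisy data while predicting well is called benign overfitting \cite{BLLT}. In matrix sensing it has been studied for the interpolant of least nuclear norm. Its error is bounded by the noise level in \cite{CLG}, conditions for consistency are given in \cite{ZDKS}, and the rate $(m/d^2)^{2/5}$ is derived heuristically for a positive semidefinite variant in \cite{Def}. For sparse vectors, interpolants with optimal or nearly optimal error have been built in two stages \cite{MVSS} and by a specially designed parametrization \cite{ZG}. Here the optimal error comes from the entropy of the network itself.

\subsection{The free energy with data}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The target is a deterministic matrix $X_0$ with $\rank X_0\le r$ and $|X_0|=\rho$, where $r\ge1$ and $\rho\ge 0$ is fixed. We observe
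\[
y=AX_0+\xi\in\R^m,\qquad AX=(\ip{A_a}X)_{a=1}^m,
\]
where the entries of $A_1,\dots,A_m$ and $\xi$ are independent standard Gaussians. The test error of $X$ is $R(X)=|X-X_0|^2$. All limits are taken with
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \frac{rd}m\to0,\qquad \alpha:=\frac m{d^2}\to0 .
\end{equation}
We add the training loss to the Schatten-$1$ free energy of \cite{CKM}:
\begin{equation}\label{eq:F}
F(X)=\frac1{2\lambda}|AX-y|^2+\|X\|_*-\frac1\beta S_N(X).
\end{equation}
Except in Theorem~\ref{thm:completion}, $\lambda\in(0,1]$ is arbitrary and may depend on $d$. Without the first term, the minimizers of $F$ form the orbit $\theta O_d$ \cite{CKM}. This scale $\theta$ defines a \emph{reduced temperature} $T$, which we hold fixed:
\begin{equation}\label{eq:T}
\theta=\frac{d-1}{2\beta}\Big(1-\frac1N\Big),\qquad
T=h_0\,\frac{d^{3/2}\theta}{\sqrt m},\qquad h_0=\frac8{3\pi}.
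\end{equation}

A \emph{stable equilibrium} is a matrix that satisfies first and second order necessary conditions for a local minimum of $F$ (Definition~\ref{def:stable}). Every local minimizer is one. By Lemma~\ref{lem:flow}, every solution of \eqref{eq:flow} converges, and for Lebesgue-almost every initial condition the limit is a stable equilibrium. Our theorems hold for all stable equilibria at once, so they describe the outcome of training.

\subsection{Equilibrium measures}
Let $q:[0,1]\to[0,2]$ be the decreasing quantile function of the quarter-circle law $\pi^{-1}\sqrt{4-x^2}\,dx$. Then $\int q=h_0$ and $\int q^2=1$. Moreover $2-q(u)\asymp u^{2/3}$ and $q(u)\asymp1-u$. Put
\[
k(a,b)=\frac N{N-1}\log\frac{a^2-b^2}{a^{2/N}-b^{2/N}} .
\]
A \emph{profile} is a nonincreasing function $b$ on $(0,1)$ with $\inf b>0$. Our mean-field equation is
\begin{equation}\label{eq:MF}
1-\int_0^1\partial_1k\big(b(u),b(v)\big)\,dv=\tau\,q(u),\qquad 0<u<1 .
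\end{equation}
For $\tau=0$ it is the Schatten-$1$ equation of \cite[\S8.3]{CKM}, up to scaling. The right-hand side is the force exerted by the data.

\begin{theorem}\label{thm:MF}
For $0\le\tau\le\frac12$, exactly one profile $b_\tau$ solves \eqref{eq:MF}. Let $\mu_\tau$ be its distribution. Then $\mu_0=\delta_1$. For $0<\tau<\frac12$, the measure $\mu_\tau$ has a density on a compact interval. The measure $\mu_{1/2}$ has a density on a half-line, and $\mu_{1/2}(x,\infty)\asymp x^{-3/2}$ as $x\to\infty$. The function $h(\tau)=\int b_\tau q$ is continuous and strictly increasing, and
\[
T_N:=\frac{h_0}{h(1/2)}\quad\text{satisfies}\quad 0<T_N\le\frac4{3(\pi+4)}<\frac15 .
\]
\end{theorem}

Define $\tau(T)=0$ for $T\ge1$ (the \emph{Dirac phase}), $\tau(T)=h^{-1}(h_0/T)$ for $T_N<T<1$ (the \emph{extended phase}), and $\tau(T)=\frac12$ for $T\le T_N$ (the \emph{condensed phase}). Below, $c$ and $C$ are positive constants that depend only on $N$, $T$ and $\rho$.

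\begin{theorem}\label{thm:phases}
Fix $N\ge2$ and $T>0$, and assume \eqref{eq:regime}. On events whose probability tends to one, the following hold uniformly over all stable equilibria $X$.
\begin{enumerate}
\item[(a)] $|AX-y|\le\lambda d^{-1/2}$ and $\sigma_d(X)\ge c\theta$.
\item[(b)] The measure $d^{-1}\sum_i\delta_{\sigma_i(X)/\theta}$ converges weakly to $\mu_{\tau(T)}$, and
\[
\frac{\|X\|_*}{d\theta}\to\int x\,\mu_{\tau(T)}(dx)+\kappa,\qquad \kappa=\frac{h_0}2\Big(\frac1T-\frac1{T_N}\Big)_+ .
\]
\item[(c)] $R(X)\to\min\{\rho^2,(T^2-1)_+\}$.
\item[(d)] If $T^2>1+\rho^2$, then $X\in\theta O_d$ and $AX=y$.
\end{enumerate}
\end{theorem}

The number $\kappa$ measures a condensate: when $T<T_N$, a vanishing fraction of the singular values carries a positive fraction of the nuclear norm.

\subsection{Rates}
By Theorem~\ref{thm:phases}, a nonzero target is recovered if and only if $T\le1$. The second transition appears in the rate of recovery.

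\begin{theorem}\label{thm:rates}
Under the same assumptions, with probability tending to one, every stable equilibrium $X$ satisfies the following.
\begin{enumerate}
\item[(a)] If $T_N<T<1$, then $\displaystyle R(X)\le C\Big(\frac{rd}m+\frac m{d^2}\Big)$.
\item[(b)] If $0<T<T_N$ and $rd/m\le\alpha^{4/5}$, then $c\,\alpha^{2/5}\le R(X)\le C\alpha^{2/5}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
The term $rd/m$ is the minimax rate for matrices of rank $r$ \cite{CP}. The term $m/d^2$ is forced on every matrix that fits the data: $|AX-y|\le1$ implies $R(X)\ge(|\xi|-1)^2/\|A\|^2=(1-o(1))\alpha$. For example, let $r=1$, $\rho>0$ and $m\asymp d^{3/2}$. As $T$ increases through the three phases, the test error has order $d^{-1/5}$, then $d^{-1/2}$, then $1$. The optimal window contains $[\frac15,1)$ at every depth.
\end{remark}

\subsection{Matrix completion}
Now let $\Omega$ contain each pair $(i,j)$ independently with probability $\alpha=m/d^2$, and let $AX=(dX_{ij})_{(i,j)\in\Omega}$. Keep standard Gaussian noise and the definitions \eqref{eq:F}--\eqref{eq:T}.

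\begin{theorem}\label{thm:completion}
Fix $N\ge2$, $T>0$ and $\varepsilon>0$. Assume \eqref{eq:regime}, that $m/(d\log d)\to\infty$, and that the entries of $dX_0$ are bounded uniformly in $d$. Let $\lambda=\chi\sqrt{md}$, where $\chi>0$ is any sufficiently small constant. With probability tending to one, every stable equilibrium satisfies $|AX-y|^2\le\varepsilon m$, and $d^{-1}\sum_i\delta_{\sigma_i(X)/\theta}$ is within L\'evy distance $\varepsilon$ of $\mu_{\tau(T)}$. If $T_N<T<1$, then also
\[
\frac1{d^2}\sum_{i,j}\min\big\{1,\ d^2(X-X_0)_{ij}^2\big\}\le\varepsilon .
\]
\end{theorem}

\subsection{Organization of the paper}
Section~\ref{sec:stable} contains the deterministic facts about the entropy and the flow. The mean-field equation is solved in Section~\ref{sec:MF}. Theorems~\ref{thm:phases}, \ref{thm:rates} and \ref{thm:completion} are proved in Sections~\ref{sec:phases}, \ref{sec:rates} and \ref{sec:completion}. Section~\ref{sec:discussion} interprets the transitions and lists what remains open.

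\section{Stable Equilibria of the Gradient Flow}\label{sec:stable}

\subsection{Overview}
The entropy is concave in $\sigma$, as shown in \cite{CKM}, and it is convex in $\log\sigma$. We derive two-sided estimates from these facts and then describe the limits of the flow. In this section $A$, $y$ and $\lambda>0$ are arbitrary, and $d\ge3$.

\subsection{Notation}
A vector $z$ is \emph{ordered} if $z_1\ge\dots\ge z_d\ge0$. We write $s^\pm$ for positive and negative parts, and identify $x\in\R^d$ with the function $u\mapsto x_{\lceil ud\rceil}$ on $(0,1)$. We use von Neumann's inequality $\ip YZ\le\ip{\sigma(Y)}{\sigma(Z)}$ and Mirsky's inequalities $|\sigma(Y)-\sigma(Z)|\le|Y-Z|$ and $\sum_i|\sigma_i(Y)-\sigma_i(Z)|\le\|Y-Z\|_*$. For $z\in[0,\infty)^d$ let
\[
\Phi(z)=\sum_iz_i-\frac\theta{d-1}\sum_{i<j}k(z_i,z_j),
\]
which is $+\infty$ if two coordinates vanish. Then $\Phi(X):=\Phi(\sigma(X))$ equals $\|X\|_*-\beta^{-1}S_N(X)$.

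\subsection{Inequalities for the entropy}

\begin{lemma}\label{lem:kernel}
The function $k(a,b)-\log(a+b)$ is concave and nondecreasing in each variable. The function $k$ is convex in $(\log a,\log b)$, and $a\,\partial_1k(a,b)=w(a/b)$, where $w$ is smooth, increases from $0$ to $2$, and satisfies $w(u)+w(1/u)=2$. As $u\to0$, $w(u)\asymp u^{2/N}$.
\end{lemma}

Thus $\Phi$ is the sum of a symmetric convex function and
\begin{equation}\label{eq:Phi1}
\Phi_1(z)=-\frac\theta{d-1}\sum_{i<j}\log(z_i+z_j).
\end{equation}
Since $\sum_{i<j}(v_i+v_j)^2\ge(d-2)|v|^2$ and $0\le w\le2$, we have
\begin{equation}\label{eq:basic}
\nabla^2\Phi(z)\succeq\frac{\theta}{8\max_iz_i^2}\,I,\qquad 1-\frac{2\theta}{z_i}\le\partial_i\Phi(z)\le1 .
\end{equation}
Call $(z,s)$ a \emph{conjugate pair} if $z$ is ordered and minimizes $\Phi-\ip s\cdot$ on $[0,\infty)^d$. For $N\ge3$ we have $\partial_d\Phi\to-\infty$ as $z_d\to0$. Hence a pair with $z$ ordered is conjugate exactly when either $z_d>0$ and $s=\nabla\Phi(z)$, or $N=2$, $z_{d-1}>z_d=0$ and $s=\nabla\Phi(z)-\nu e_d$ with $\nu\ge0$. The only vector conjugate to $s=0$ is $\theta\mathbf 1$. To a conjugate pair we attach the quadratic form
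\[
H[Z]=\sum_{i,j}\partial_i\partial_j\Phi\,Z_{ii}Z_{jj}
+\frac12\sum_{i<j}\Big(\frac{s_i-s_j}{z_i-z_j}(Z_{ij}+Z_{ji})^2+\frac{s_i+s_j}{z_i+z_j}(Z_{ij}-Z_{ji})^2\Big),
\]
with difference quotients extended by continuity. For $z_d>0$, this is the Hessian of $X\mapsto\Phi(X)$ at $\diag(z)$; see \cite{Ball}.

\begin{lemma}\label{lem:pairs}
A conjugate pair satisfies
\begin{align}
z_i(1-s_i)&=\frac\theta{d-1}\sum_{j\ne i}w(z_i/z_j)\le2\theta,\qquad \sum_iz_i(1-s_i)=d\theta,\label{eq:P1}\\
1-s_i&\ge\frac\theta{d-1}\sum_{j\ne i}\frac1{z_i+z_j},\label{eq:P2}\\
s_i-s_j&\ge\frac\theta{d-1}\sum_{l\ne i,j}\frac{z_i-z_j}{(z_i+z_l)(z_j+z_l)}\qquad(i<j).\label{eq:P3}
\end{align}
In particular $1>s_1\ge\dots\ge s_d$. If $z_n>0$ and $s_n\ge0$, then $H[Z]\le|Z|^2/z_n$ for all $Z$ supported in the leading $n\times n$ block.
\end{lemma}

\subsection{Limits of the flow}
To a matrix $X$ we associate
\[
\eta=\lambda^{-1}(y-AX),\qquad Y=A^*\eta .
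\]

\begin{definition}\label{def:stable}
The matrix $X$ is a \emph{stable equilibrium} if it has a singular value decomposition $U\diag(\sigma)V^T$ such that $Y=U\diag(s)V^T$, the pair $(\sigma,s)$ is conjugate, and
\begin{equation}\label{eq:second}
H[Z]+\lambda^{-1}|A(UZV^T)|^2\ge0\qquad\text{whenever }Z_{dd}=0 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:flow}
Every solution of \eqref{eq:flow} in $\mathfrak M_d$ exists for all positive time and converges. For almost every initial condition the limit is a stable equilibrium. Every local minimizer of $F$ is a stable equilibrium.
\end{lemma}

\begin{lemma}\label{lem:dual}
Let $X$ be a stable equilibrium and let $\ell$ be the number of negative $s_i$. Then $\binom\ell2\le\rank A$, and
\begin{equation}\label{eq:euler}
\|X\|_*+\lambda|\eta|^2=d\theta+\ip\eta y .
\end{equation}
If $y=AX_0+\xi$, then for every ordered $z$,
\begin{equation}\label{eq:dual}
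\Phi(X)+\lambda|\eta|^2\le\Phi(z)+\|Y\|\,\|X_0\|_*+\big(\ip\eta\xi-\ip{\sigma(Y)}z\big)+2z_1\sum_is_i^- .
\end{equation}
\end{lemma}

The last term of \eqref{eq:dual} is the price of nonconvexity. The bound on $\ell$ is a dimension count, in the spirit of those used for low-rank semidefinite programs \cite{BVB}.

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We use two expressions for the same ratio:
\[
\frac{a^2-b^2}{a^{2/N}-b^{2/N}}
=\frac{a+b}{\frac2N\int_0^1(ta+(1-t)b)^{2/N-1}\,dt}
=\sum_{j=0}^{N-1}a^{2j/N}b^{2(N-1-j)/N}.
\]
Since $2/N\le1$, the integrand is nonincreasing and log-convex in $(a,b)$. So is the integral, which proves the first claim. The sum is log-convex in $(\log a,\log b)$. It also gives $w(u)=\frac2{N-1}\sum_jju^{2j/N}/\sum_ju^{2j/N}$, and the properties of $w$ follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Assume first that $z_d>0$. Then \eqref{eq:P1} follows from the properties of $w$, and \eqref{eq:P2} from $\partial_1k\ge1/(a+b)$. The right side of \eqref{eq:P3} is $\partial_i\Phi_1-\partial_j\Phi_1$, and the symmetric convex function $\Phi-\Phi_1$ makes a nonnegative contribution.

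Now let $i<j\le n$. Since $w$ increases, \eqref{eq:P1} gives $z_i(1-s_i)\ge z_j(1-s_j)$. Therefore $(s_i-s_j)/(z_i-z_j)\le(1-s_j)/z_i\le1/z_n$. Also $(s_i+s_j)/(z_i+z_j)\le1/z_n$. Finally, convexity of $k$ in logarithmic variables gives $\nabla^2\Phi\preceq\diag((1-s_i)/z_i)$. This proves the bound on $H$. The case $z_d=0$ follows by continuity, since lowering $s_d$ preserves every assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
On a sublevel set of $F$, $\sigma_1$ is bounded above and $\sigma_{d-1}$ is bounded below. When $\sigma_d$ is small it is therefore simple, and
\[
\dot\sigma_d=-N\sigma_d^{2-2/N}\big(\partial_d\Phi-u_d^TYv_d\big),
\]
where $u_d,v_d$ are its singular vectors. For $N\ge3$ the right side is positive when $\sigma_d$ is small. The trajectory then stays in a compact subset of $\mathfrak M_d$, on which $F$ and $g^N$ are analytic.

For $N=2$ we have $|\dot\sigma_d|=O(\sigma_d)$. The solution is global, but it may accumulate at a matrix of rank $d-1$. Near such a matrix let $\tilde\sigma_d=\pm\det X/\prod_{i<d}\sigma_i$, with the sign that is positive along the trajectory. This function is analytic. Substituting it for $\sigma_d$ continues $F$ to an analytic function $\tilde F$, and likewise continues the inverse metric $\mathcal A(Z)=(XX^T)^{1/2}Z+Z(X^TX)^{1/2}$. We have $\mathcal A(\nabla\tilde\sigma_d)=2\tilde\sigma_d\nabla\tilde\sigma_d$, and the other eigenvalues of $\mathcal A$ are positive. Complete $\tilde\sigma_d$ to an analytic chart $(x,\tilde\sigma_d)$ and put $\tilde\sigma_d=v^2$. The inverse metric has entries
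\[
\ip{dv}{dv}=\tfrac12,\qquad \ip{dv}{dx_a}=v\ip{\nabla\tilde\sigma_d}{\nabla x_a},\qquad \ip{dx_a}{dx_b}=\ip{\nabla x_a}{\mathcal A\nabla x_b},
\]
so it is analytic and positive definite across $v=0$.

In all cases, then, the flow is an analytic gradient flow in a chart around an accumulation point, and it converges by \L ojasiewicz's theorem \cite{Loj}. Consider a critical point whose Hessian in such a chart has a negative eigenvalue. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the orbits that stay in a small neighborhood of it lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all such points, so these points attract only a null set.

All other limits, and all local minimizers, are critical points with nonnegative Hessian in one of our charts. For invertible $X$ this gives Definition~\ref{def:stable}. At $v=0$ it gives $\partial_x\tilde F=0$, $\partial_x^2\tilde F\succeq0$ and $\nu:=\partial\tilde F/\partial\tilde\sigma_d\ge0$. Thus $\tilde F-\nu\tilde\sigma_d$ is critical at $X$, with nonnegative Hessian on the tangent space $\{Z_{dd}=0\}$. This is Definition~\ref{def:stable} with $s=\nabla\Phi(\sigma)-\nu e_d$.
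\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The form $H$ is negative definite on the antisymmetric matrices supported in the last $\ell\times\ell$ block. By \eqref{eq:second}, $Z\mapsto A(UZV^T)$ is injective on this space, which bounds $\ell$. Next, $\ip s\sigma=\ip YX=\ip\eta y-\lambda|\eta|^2$, and \eqref{eq:P1} gives \eqref{eq:euler}. To obtain \eqref{eq:dual}, insert the same identity in $\Phi(\sigma)\le\Phi(z)+\ip s\sigma-\ip sz$ and use
\[
\ip{\sigma(Y)}z\le\ip{s^+}z+z_1\sum_is_i^-\le\ip sz+2z_1\sum_is_i^- .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:MF}}\label{sec:MF}

\subsection{Overview}
We construct $b_\tau$ as a limit of conjugate pairs. The main point is a lower bound on the small singular values. It comes from a logarithmic divergence in \eqref{eq:P2} at the hard edge of the quarter-circle law.

\subsection{Discrete profiles}
Let $G$ be a standard Gaussian $d\times d$ matrix and put $\bar q_i=\E\sigma_i(G)/\sqrt d$. Then
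\begin{equation}\label{eq:qbar}
\bar q_1\le2,\qquad \max_i|\bar q_i-q(i/d)|\le Cd^{-1/3}.
\end{equation}
The first bound is classical. For the second, the expected distribution of the $\sigma_i(G)/\sqrt d$ is within Kolmogorov distance $Cd^{-1/2}$ of the quarter-circle law \cite[Theorem 1.1]{GT}. With probability at least $1-1/d$, every $\sigma_i(G)$ is within $C\sqrt{\log d}$ of its mean. The bound follows because $q$ is H\"older continuous with exponent $2/3$.

For $0\le\tau<\frac12$ let $z^\tau$ be the minimizer of $\Phi-\tau\ip{\bar q}\cdot$. By coercivity and strict convexity it exists, is unique, and depends continuously on $\tau$. It is ordered by the rearrangement inequality, so $(z^\tau,\tau\bar q)$ is conjugate.

\begin{lemma}\label{lem:compact}
Let $(z,s)$ be a sequence of conjugate pairs with $d\to\infty$. Suppose that $s$ has $o(d)$ negative entries and that $s\to\tau q$ in $L^2(0,1)$, where $0\le\tau\le\frac12$. For large $d$ we have $z_i\le4\theta$ if $i\ge d/2$, and $z_i\ge c_0\theta$ if $s_i\ge0$, with $c_0>0$ absolute. Every subsequence has a further subsequence along which $z/\theta$ converges pointwise to a profile $b\ge c_0$ that solves \eqref{eq:MF}.
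\end{lemma}

\subsection{Proof of Theorem~\ref{thm:MF}}
Existence follows from Lemma~\ref{lem:compact}, applied to $z^{\tau'}$ with $\tau'\to\tau$. Equation \eqref{eq:MF} may be rewritten as
\begin{equation}\label{eq:MF2}
(1-\tau q(u))\,b(u)=\int_0^1w\big(b(u)/b(v)\big)\,dv .
\end{equation}
Hence every solution satisfies $b\le2/(1-\tau q)\le Cu^{-2/3}$ and is integrable. Let $b$ and $b'$ be solutions with parameters $\tau$ and $\tau'$. Subtract the equations \eqref{eq:MF}, multiply by $b-b'$, integrate and symmetrize. Lemma~\ref{lem:kernel} gives
\[
(\tau-\tau')\int(b-b')q\ \ge\ \frac12\iint\frac{\big(b(u)+b(v)-b'(u)-b'(v)\big)^2}{(b(u)+b(v))(b'(u)+b'(v))}\,du\,dv .
\]
This proves uniqueness almost everywhere and strict monotonicity of $h$. Continuity of $h$ follows from uniqueness, Helly's theorem and the bounds $c_0\le b_\tau\le Cu^{-2/3}$. Clearly $b_0=1$.

Put $\psi(x)=1-\int\partial_1k(x,x')\mu_\tau(dx')$. Then $\psi'(x)\ge\int(x+x')^{-2}\mu_\tau(dx')>0$, and $x(1-\psi(x))\to2$ as $x\to\infty$. Equation \eqref{eq:MF} says that $b_\tau=\psi^{-1}(\tau q)$, which determines $b_\tau$ everywhere. For $\tau>0$ we obtain
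\[
\mu_\tau(dx)=\frac{\psi'(x)}{\pi\tau^2}\sqrt{4\tau^2-\psi(x)^2}\,dx\qquad\text{on }\{0\le\psi\le2\tau\},
\]
and $b_{1/2}(u)\sim2/(1-q(u)/2)\asymp u^{-2/3}$ as $u\to0$.

Finally, the right side of \eqref{eq:MF2} is nonincreasing in $u$ and has integral $1$. Chebyshev's integral inequality gives $h(\frac12)\ge\int q/(1-q/2)=2+8/\pi$, which is the bound on $T_N$. \qed

\medskip
By uniqueness, $z/\theta\to b_\tau$ along the whole sequence in Lemma~\ref{lem:compact}. Integrating \eqref{eq:MF2} also gives
\begin{equation}\label{eq:mass}
\int b_\tau=1+\tau h(\tau).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:compact}}
The functions $s$ are monotone and $q$ is continuous. So $s\to\tau q$ pointwise, and $s_j\le\frac12q(j/d)+o(1)$ uniformly for $j\ge d/2$. Since $q(\frac12)<1$, \eqref{eq:P1} gives $z_j\le4\theta$ for these $j$. Let $n=d-o(d)$ be the last index with $s_n\ge0$. For $d/2\le j<n$, \eqref{eq:P3} gives
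\[
z_j-z_n\le C\theta(s_j-s_n)\le C\theta\big(1-j/d+o(1)\big),
\]
with $C$ absolute. By \eqref{eq:P2},
\[
1\ge1-s_n\ge\frac1{d-1}\sum_{d/2\le j<n}\frac1{2z_n/\theta+C(1-j/d)+o(1)} .
\]
Since $\int_{1/2}^1du/(1-u)=\infty$, this forces $z_n\ge c_0\theta$. By \eqref{eq:P1}, the functions $z/\theta$ are locally bounded on $(0,1)$. Helly's theorem provides a pointwise limit $b\ge c_0$, and bounded convergence in \eqref{eq:P1} yields \eqref{eq:MF2}. \qed

\section{Proof of Theorem~\ref{thm:phases}}\label{sec:phases}

\subsection{Overview}
Every matrix in the range of $A^*$ has approximately quarter-circle singular values, up to scale. Together with stability, this places each stable equilibrium near one of the profiles $b_\tau$. Two scalar inequalities then determine $\tau$. From now on we use the identities
\begin{equation}\label{eq:scales}
d\theta=\frac T{h_0}\sqrt{\frac md},\qquad d\theta^2=\frac{T^2}{h_0^2}\,\alpha ,
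\end{equation}
and the bound $\|X_0\|_*\le\rho\sqrt r=o(d\theta)$.

\subsection{Gaussian estimates and stability}

\begin{lemma}\label{lem:gauss}
Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(i)] $|\sigma(A^*\zeta)-\sqrt d\,\bar q|=o(d)$, uniformly over unit vectors $\zeta\in\R^m$.
\item[(ii)] For all matrices $Z$ and all $a\in\R$,
\[
\Big||AZ-a\xi|-\sqrt{m(|Z|^2+a^2)}\Big|\le\sqrt d\,\big(\ip{\bar q}{\sigma(Z)}+d^{-1/3}\|Z\|_*+|a|\big).
\]
\item[(iii)] Let $z$ be a deterministic ordered vector with $|z|\le1$ and
\begin{equation}\label{eq:capacity}
\ip{\bar q}z=\sqrt{m/d}\,\big(1+|z|^2+d^{-1/2}\big).
\end{equation}
Then $\ip\zeta\xi\le\ip{\sigma(A^*\zeta)}z$ for all $\zeta\in\R^m$.
\end{enumerate}
\end{lemma}

The use of bounds like (ii) to control interpolants is due to \cite{KZSS}. We work on the events of Lemma~\ref{lem:gauss}. To prove a uniform statement, it suffices to consider an arbitrary sequence of data in these events and an arbitrary sequence of stable equilibria, and we may pass to subsequences. Put $\tau_d=\sqrt d\,|\eta|$.

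\begin{lemma}\label{lem:landscape}
We have $\limsup\tau_d\le\frac12$. Along any subsequence with $\eta\ne0$, $s/\tau_d\to q$ in $L^2$. For large $d$,
\[
\|Y\|\le1,\qquad \sigma_d\ge c\theta,\qquad \sum_is_i^-\le C\alpha d .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:phases}}
Part (a) follows from Lemma~\ref{lem:landscape}, since $y-AX=\lambda\eta$.

Pass to a subsequence with $\tau_d\to\tau\in[0,\frac12]$. By Lemmas~\ref{lem:dual}, \ref{lem:compact} and \ref{lem:landscape}, $\sigma/\theta\to b_\tau$. By \eqref{eq:euler} and \eqref{eq:scales},
\[
\|X\|_*\le d\theta+\|X_0\|_*+|\eta||\xi|=d\theta\big(1+\tau h_0/T+o(1)\big).
\]
We may therefore assume that $\|X\|_*/(d\theta)\to\int b_\tau+\kappa$ for some $\kappa$, and $\kappa\ge0$ by Fatou's lemma. Put $x=h_0/T-h(\tau)$. Then \eqref{eq:mass} gives $\kappa\le\tau x$.

Apply Lemma~\ref{lem:gauss}(ii) with $Z=X-X_0$ and $a=1$, for which $AZ-\xi=-\lambda\eta$. We get
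\begin{equation}\label{eq:risk}
\sqrt{1+R(X)}\le\sqrt{d/m}\,\ip{\bar q}\sigma+C\sqrt{rd/m}+Cd^{-1/3}.
\end{equation}
The functions $\sigma/\theta$ are monotone, so the mass $\kappa$ escapes at $u=0$, where $q=2$. The right side of \eqref{eq:risk} thus tends to $(T/h_0)(h(\tau)+2\kappa)$. Since $R\ge0$, this gives $x\le2\kappa$. Altogether,
\[
x\le2\kappa\le2\tau x,\qquad\kappa\ge0 .
\]
If $\tau=\frac12$, then $2\kappa=x\ge0$, and so $T\le T_N$. If $0<\tau<\frac12$, then $x=\kappa=0$, and so $T=h_0/h(\tau)\in(T_N,1)$. If $\tau=0$, then $\kappa=0$ and $x\le0$, and so $T\ge1$. These ranges are disjoint. Hence $\tau=\tau(T)$, and (b) follows. Moreover \eqref{eq:risk} now gives
\begin{equation}\label{eq:limsup}
\limsup R(X)\le(T^2-1)_+ ,
\end{equation}
which proves (c) for $T\le1$.

Let $T>1$. Along a subsequence with $\eta=0$ we have $s=0$, so $X\in\theta O_d$ and $AX=y$. Then $|X|\to0$ and $R\to\rho^2$, and \eqref{eq:limsup} shows that $\rho^2\le T^2-1$.

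Along a subsequence with $\eta\ne0$, put $B=\theta UV^T$ and $\Delta=X-B-X_0$. Since $\tau=\kappa=0$, we have $\|\Delta\|_*=o(\sqrt{m/d})$. Also $|\Delta|^2=R+o(1)$. Lemma~\ref{lem:landscape} gives
\[
\ip YB/|\eta|=\theta\sqrt d\,\sum_is_i/\tau_d=\sqrt m\,(T+o(1)).
\]
Since $\xi-A\Delta=AB+\lambda\eta$, this number is at most $|A\Delta-\xi|$, which equals $\sqrt m\,(\sqrt{1+R}+o(1))$ by Lemma~\ref{lem:gauss}(ii). With \eqref{eq:limsup} we obtain $R\to T^2-1$. Next, $\ip s{\sigma-\theta\mathbf 1}\ge\Phi(\sigma)-\Phi(\theta\mathbf 1)\ge0$. Hence $|\eta||y|\ge\ip YX\ge\ip YB$. As $|y|^2/m\to1+\rho^2$, it follows that $T^2-1\le\rho^2$. The two cases together prove (c) and (d). \qed

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(i) For fixed $\zeta$, the quantity in question is a $1$-Lipschitz function of the standard Gaussian matrix $A^*\zeta$. Its mean is at most $\sqrt d$, because each singular value has variance at most $1$. It therefore exceeds $\varepsilon d$ with probability at most $e^{-\varepsilon^2d^2/4}$ for large $d$. An $\varepsilon$-net of the sphere has $(3/\varepsilon)^m=e^{o(d^2)}$ points, and $\|A\|\le2d$ with probability tending to one. A union bound proves (i).

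For (ii) and (iii) we use Gordon's comparison theorem \cite{Gordon}, in the form given in \cite{TOH}. If $\Gamma,\mathsf g,\mathsf h$ are independent and standard Gaussian, $K,K'$ are compact and $\varphi$ is continuous, then
\[
\mathbb P\Big(\min_{x\in K}\max_{u\in K'}\ip u{\Gamma x}+\varphi(x)<0\Big)
\le2\,\mathbb P\Big(\min_{x\in K}\max_{u\in K'}|u|\ip{\mathsf g}x+|x|\ip{\mathsf h}u+\varphi(x)\le0\Big).
\]
By Slepian's inequality, the same holds with both maxima replaced by minima.

(ii) Let $x=(Z,a)$ and $u$ range over unit spheres, let $\Gamma x=AZ-a\xi$, and let $p(x)$ be the right side of (ii). Use the first comparison with $\varphi=p-\sqrt m$ and the second with $\varphi=p+\sqrt m$. It suffices to show that $|\ip{\mathsf g}x|+\big||\mathsf h|-\sqrt m\big|<p(x)$ for all $x$. Write $\mathsf g=(G,g_0)$. With probability tending to one, $\sigma_i(G)\le\sqrt d\,\bar q_i+\log d$ for all $i$, and both $|g_0|$ and $\big||\mathsf h|-\sqrt m\big|$ are at most $\log d$. The claim follows from von Neumann's inequality and $\|Z\|_*+|a|\ge1$.

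(iii) Condition on $\xi$. Let $x=\zeta$ range over the unit sphere and $u$ over the matrices with singular values $z$. Take $\Gamma=A^*$ and $\varphi=-\ip\zeta\xi$. The min-max on the right is
\[
\ip{\sigma(G)}z-\big||z|\mathsf g-\xi\big|=\sqrt d\,\ip{\bar q}z-\sqrt{m(1+|z|^2)}+O_{\mathbb P}(1).
\]
By \eqref{eq:capacity} this is at least $\sqrt{m/d}+O_{\mathbb P}(1)$, and $m/d\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:landscape}]
We may assume $\eta\ne0$. By Lemma~\ref{lem:dual}, $\ell\le\sqrt{2m}+1=o(d)$. Put $n=d-\ell$. The singular values of $Y$ are the $|s_i|$, so $\sigma_{i+\ell}(Y)\le s_i\le\sigma_i(Y)$ for $i\le n$, and $\sum_{i>n}s_i^2\le\sum_{i\le\ell}\sigma_i(Y)^2$. Lemma~\ref{lem:gauss}(i) gives $\sigma(Y)/\tau_d\to q$ in $L^2$, and therefore $s/\tau_d\to q$. Since $s_i<1$, we get $\limsup\tau_d\le\frac12$. It follows that $s_n\to0$, and Lemma~\ref{lem:compact} gives $c_0\theta\le\sigma_n\le4\theta$. If $\ell=0$ we are done.

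Suppose $\ell\ge1$, and write matrices in the bases $U,V$. The idea is to rotate the last two singular directions and to restore the fit by a small change in the leading $n\times n$ block. For a unit vector $\zeta$, the restriction of $A^*\zeta$ to this block differs from $A^*\zeta$ by a matrix of rank at most $2\ell$. Its squared norm is thus at least $\sum_{i>2\ell}\sigma_i(A^*\zeta)^2\ge d^2/4$. So the restriction of $A$ to the block has a right inverse of norm at most $2/d$.

Let $Z=e_{d-1}e_d^T-e_de_{d-1}^T$. By Lemma~\ref{lem:gauss}(ii), $|AZ|\le C\sqrt m$. Choose $Z'$ in the block with $AZ'=-AZ$ and $|Z'|^2\le C\alpha$. The matrices $Z$ and $Z'$ are orthogonal for $H$. By \eqref{eq:second} and Lemma~\ref{lem:pairs},
\[
0\le H[Z]+H[Z']\le2\,\frac{s_{d-1}+s_d}{\sigma_{d-1}+\sigma_d}+\frac{C\alpha}\theta .
\]
Hence $s_{d-1}+s_d\ge-C\alpha$. So $s_i\ge-C\alpha$ for $i<d$, and $s_d\ge-s_n-C\alpha=-o(1)$. Since $\alpha d\to\infty$, this gives the bounds on $\|Y\|$ and $\sum s_i^-$. Finally, \eqref{eq:P3} gives $\sigma_n-\sigma_d\le C\theta(s_n-s_d)=o(\theta)$.
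\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{sec:rates}

\subsection{Overview}
Let $z$ be as in Lemma~\ref{lem:gauss}(iii). By \eqref{eq:dual} and Lemma~\ref{lem:landscape}, with probability tending to one, every stable equilibrium satisfies
\begin{equation}\label{eq:upper}
\Phi(X)\le\Phi(z)+\|X_0\|_*+C\alpha d\,z_1 .
\end{equation}
We match this with a lower bound, obtained by expanding $\Phi$ about a matrix that shares its singular vectors with $A^*\xi$.

\subsection{Quadratic growth}
Given a conjugate pair $(z^0,s^0)$ with $s^0\ge0$, and $U_0,V_0\in O_d$, put $B_0=U_0\diag(z^0)V_0^T$ and $Y_0=U_0\diag(s^0)V_0^T$. Define
\begin{align*}
\Psi(x)&=\Phi(x)-\Phi(z^0)-\ip{s^0}{x-z^0},\\
D(B)&=\Phi(B)-\Phi(B_0)-\ip{Y_0}{B-B_0}.
\end{align*}
Then $D(B)\ge\Psi(\sigma(B))\ge0$. In the rest of this section, matrix entries refer to the bases $U_0,V_0$.

\begin{lemma}\label{lem:growth}
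If $M\ge1$ and $\|B_0\|,\|B\|\le M\theta$, then
\[
D(B)\ge\frac1{64M^2\theta}\sum_{i,j}(s_i^0+s_j^0)(B-B_0)_{ij}^2 .
\]
\end{lemma}

\subsection{The extended phase}
Let $\tau=\tau(T)\in(0,\frac12)$ and $\delta^2=rd/m+\alpha$. Note that $\delta^2\ge2d^{-1/2}$.

\emph{Step 1: the reference matrix.} For fixed $\tau'<\frac12$, Lemma~\ref{lem:compact} and \eqref{eq:P1} give $\ip{\bar q}{z^{\tau'}}/(d\theta)\to h(\tau')$ and $|z^{\tau'}|^2=O(\alpha)$. Since $h$ is strictly increasing, the intermediate value theorem gives deterministic $\tau'\to\tau$ such that $z^{\tau'}$ satisfies \eqref{eq:capacity}. Take $z^0=z^{\tau'}$ and $s^0=\tau'\bar q$. Fix $M\ge1$ with $z_1^0\le M\theta$ and $2\tau+2/M<1$.

Let $G=A^*\xi/|\xi|$, and let $A_\perp$ be $A$ followed by the projection onto $\xi^\perp$. Given $\xi$, these are independent and standard Gaussian. Let $U_0,V_0$ be the singular vectors of $G$. With probability tending to one,
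\begin{equation}\label{eq:ref}
\begin{gathered}
\|G\|\le(2+o(1))\sqrt d,\qquad \big|Y_0-\tau'G/\sqrt d\big|\le1,\\
\big||\xi|-\sqrt m\big|\le\sqrt{m/d},\qquad |A_\perp B_0|\le C\sqrt{m\alpha}.
\end{gathered}
\end{equation}
Put $p_{ij}=\bar q_i+\bar q_j+\delta^2$. We claim that $\sum p_{ij}^{-1}\le Cd^2$. The pairs with $\max(d-i,d-j)\le Cd^{2/3}$ contribute at most $Cd^{4/3}\delta^{-2}\le Cd^2$. By \eqref{eq:qbar}, all other pairs have $p_{ij}\ge c\max(d-i,d-j)/d$, and the claim follows. A Gaussian matrix with $m-1$ rows and column variances $p_{ij}^{-1}$ has expected norm at most $(\sum p_{ij}^{-1})^{1/2}+\sqrt m/\delta\le Cd$, by Chevet's inequality \cite{LT}. By Gaussian concentration, with probability tending to one,
\begin{equation}\label{eq:weighted}
|A_\perp Z|^2\le Cd^2\sum_{i,j}p_{ij}Z_{ij}^2\qquad\text{for all }Z .
\end{equation}

\emph{Step 2: the energy estimate.} Write $X=B+L$, where $B$ is obtained by truncating the singular values of $X$ at $M\theta$. Put $\Delta=L-X_0$, so that
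\begin{equation}\label{eq:fit}
A(B+\Delta)=\xi-\lambda\eta .
\end{equation}
Integrating the lower bound on $\partial_i\Phi$ in \eqref{eq:basic} gives
\begin{equation}\label{eq:split}
\Phi(X)\ge\Phi(B)+\|L\|_*-2\theta\sum_i\log\Big(1+\frac{\sigma_i(L)}{M\theta}\Big).
\end{equation}
By Mirsky's inequality and concavity of the logarithm, the subtracted term is at most
\[
\frac2M\|\Delta\|_*+2r\theta\log\Big(1+\frac\rho{\sqrt r\,\theta}\Big)\le\frac2M\|\Delta\|_*+Cd\theta\delta^2 .
\]
Here we used $\log(1+x)\le Cx^{2/3}$ and $(rd/m)^{2/3}\alpha^{1/3}\le\delta^2$. Mirsky's inequality for $X_0$ and $-\Delta$ gives the familiar bound
\[
\|L\|_*\ge\|X_0\|_*+\|\Delta\|_*-2\sqrt r\,|\Delta| .
\]
The component of \eqref{eq:fit} along $\xi$ gives $\ip GB\ge|\xi|-d^{-1/2}-\|G\|\|\Delta\|_*$. We combine this with \eqref{eq:ref}, with $|B|\le M\sqrt d\,\theta\le Md\theta\delta^2$, and with $\ip{Y_0}{B_0}=\tau'\sqrt{m/d}\,(1+O(\delta^2))$. The result is
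\[
\ip{Y_0}{B-B_0}\ge-(2\tau+o(1))\|\Delta\|_*-Cd\theta\delta^2 .
\]
Insert the last three displays in \eqref{eq:split}, and compare with \eqref{eq:upper} for $z=z^0$. The terms $\Phi(B_0)$ and $\|X_0\|_*$ cancel. Since $2\tau+2/M<1$ and $\sqrt r\le Cd\theta\delta$, we obtain
\begin{equation}\label{eq:energy}
D(B)+\|\Delta\|_*\le Cd\theta\,\omega,\qquad\omega:=\delta|\Delta|+\delta^2 .
\end{equation}

\emph{Step 3: the remaining measurements.} By Lemma~\ref{lem:growth} and \eqref{eq:energy},
\[
\sum p_{ij}(B-B_0)_{ij}^2\le C\theta D(B)+C\delta^2d\theta^2\le C\alpha\omega .
\]
Thus \eqref{eq:ref} and \eqref{eq:weighted} give $|A_\perp B|\le C\sqrt{m\omega}$, and \eqref{eq:fit} gives $|A_\perp\Delta|\le C\sqrt{m\omega}$. On the other hand, Lemma~\ref{lem:gauss}(ii) gives
\[
|A_\perp\Delta|=\min_a|A\Delta-a\xi|\ge\sqrt{m/2}\,|\Delta|-3\sqrt d\,\|\Delta\|_* .
\]
With \eqref{eq:energy} we get $|\Delta|\le C(\sqrt\omega+\omega)$. Since $\delta\to0$, this implies $|\Delta|\le C\delta$. Finally $R(X)=|B+\Delta|^2\le C\delta^2$, which proves (a).

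\subsection{The condensed phase}\label{sec:condensed}
Put $\gamma=\alpha^{2/5}$. The hypothesis says that $\sqrt{rd/m}\le\gamma$, and it implies $\gamma\ge d^{-2/9}$. Take $\tau'=\frac12-\gamma$, $z^0=z^{\tau'}$ and $s^0=\tau'\bar q$. By \eqref{eq:qbar},
\begin{equation}\label{eq:edge}
1-s_i^0\asymp\gamma+(i/d)^{2/3}.
\end{equation}
Then \eqref{eq:P1} gives $z^0_1\le C\theta/\gamma$ and $|z^0|^2\le C\alpha\gamma^{-1/2}$. By Lemma~\ref{lem:compact} and dominated convergence, $\ip{\bar q}{z^0}/(d\theta)\to h(\frac12)<h_0/T$.

We supply the missing mass at the top of the spectrum. Let $J=\lceil d\gamma^{3/2}\rceil$, and form $z$ by adding a number $a$ to the first $J$ entries of $z^0$. For $a=O(\theta\gamma^{-3/2})$ we have $|z|^2=O(\alpha\gamma^{-3/2})=O(\gamma)$. By the intermediate value theorem, some $a\in[0,C\theta\gamma^{-3/2}]$ makes \eqref{eq:capacity} hold. By \eqref{eq:basic} and \eqref{eq:edge},
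\begin{equation}\label{eq:bump}
\Psi(z)\le a\sum_{i\le J}(1-s_i^0)\le C\gamma d\theta .
\end{equation}
Both $\|X_0\|_*$ and $\alpha dz_1$ are at most $C\gamma d\theta$. So \eqref{eq:upper} becomes
\[
\Psi(\sigma)+\tau'\ip{\bar q}{\sigma-z}\le C\gamma d\theta .
\]
By \eqref{eq:capacity} and \eqref{eq:risk}, $\ip{\bar q}{\sigma-z}\ge\sqrt{m/d}\,(\sqrt{1+R}-1-C\gamma)$. Therefore $R\le C\gamma$ and $\Psi(\sigma)\le C\gamma d\theta$.

For the lower bound put $M_i=4\theta/(1-s_i^0)$. By \eqref{eq:basic}, $\partial_i\Psi(x)\ge\frac12(1-s_i^0)$ when $x_i\ge M_i$. Since $\Psi\ge0$,
\[
\sum_i(1-s_i^0)(\sigma_i-M_i)_+\le2\Psi(\sigma)\le C\gamma d\theta .
\]
By \eqref{eq:edge}, $\sum_{i>KJ}(\sigma_i-M_i)_+\le CK^{-2/3}d\theta$ for every integer $K\ge1$. On the other hand $M_i\le C\theta(i/d)^{-2/3}$, which is an integrable bound. Hence $\sum_i\min(\sigma_i,M_i)\le d\theta(\int b_{1/2}+o(1))$, and Theorem~\ref{thm:phases}(b) gives $\sum_i(\sigma_i-M_i)_+\ge(\kappa-o(1))d\theta$, with $\kappa>0$. For a large constant $K$ we conclude that
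\[
\sqrt{KJ\,R}\ \ge\sum_{i\le KJ}\sigma_i(X-X_0)\ge\sum_{i\le KJ}\sigma_i-\|X_0\|_*\ge\frac\kappa2\,d\theta .
\]
So $R\ge c\alpha\gamma^{-3/2}=c\gamma$, which proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:growth}}
Take $U_0=V_0=I$. Put $x=\sigma(B)$, $a=1/(32M^2\theta)$ and $v_i=s_i^0(1-2az_i^0)\ge0$. For $i<j$, \eqref{eq:P3} gives $s_i^0-s_j^0\ge4a(z_i^0-z_j^0)$. Hence $v_i-v_j\ge\frac12(s_i^0-s_j^0)-2a(z_i^0-z_j^0)\ge0$, and $v$ is ordered. Two applications of von Neumann's inequality give
\begin{align*}
\ip{Y_0}B+a\sum_{i,j}s_i^0(B-B_0)_{ij}^2
&=\ip{\diag v}B+a\ip{Y_0}{BB^T}+a\sum_is_i^0(z_i^0)^2\\
&\le\ip{s^0}x+a\sum_is_i^0(x_i-z_i^0)^2 .
\end{align*}
By \eqref{eq:basic}, $\Psi(x)\ge2a|x-z^0|^2$. Since $D(B)=\Psi(x)+\ip{s^0}x-\ip{Y_0}B$ and $s^0_i\le1$, we obtain $D(B)\ge a\sum s_i^0(B-B_0)_{ij}^2$. Average this with the same inequality for $B^T$. \qed

\section{Proof of Theorem~\ref{thm:completion}}\label{sec:completion}

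\subsection{Overview}
For sampled entries, the range of $A^*$ contains matrices of rank one, so Lemma~\ref{lem:gauss}(i) fails. We use instead one property of the noise matrix
\[
W=A^*\xi/\sqrt{md},\qquad W_{ij}=\mathbf 1_\Omega(i,j)\,\xi_{ij}/\sqrt{\alpha d}:
\]
on the observed entries, every spectral function of $W$ is nearly a multiple of $W$. Let $U_0,V_0$ be the singular vectors of $W$. Since $\alpha d\to\infty$, its singular values obey the quarter-circle law, by the moment method. Since $\alpha d\gg\log d$, all rows and columns of $\Omega$ have $(1+o(1))\alpha d$ entries. The bound of \cite[Theorem 3.1]{BvH}, applied given $\Omega$, and Gaussian concentration then give $\E\|W\|\le C$ and $\|W\|\le2+o(1)$. So $\max_i|\sigma_i(W)-\bar q_i|\to0$ in probability.

\begin{lemma}\label{lem:sparse}
Let $z$ be deterministic with $z/\theta\to f$ in $L^2(0,1)$. With probability tending to one,
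\[
\Big|A\big(U_0\diag(z)V_0^T\big)-\Big(\frac T{h_0}\int fq\Big)\xi\Big|=o(\sqrt m).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:completion}}
Fix $\chi\in(0,\frac14)$. All estimates below hold with probability tending to one, uniformly over stable equilibria. Only the constants $C_\chi$ and the terms $o(\cdot)$ depend on $\chi$.

\emph{Step 1: a priori bounds.} We have $|\Omega|\le2m$, $|y|^2\le Cm$, $\|A\|=d$ and $|Y|=d|\eta|$. By \eqref{eq:euler}, $\|X\|_*\le d\theta+|y|^2/(4\lambda)\le C_\chi d\theta$, so $\sigma_{d-1}\le C_\chi\theta$. Taking $Z=e_{d-1}e_d^T-e_de_{d-1}^T$ in \eqref{eq:second} gives
\[
s_{d-1}+s_d\ge-(\sigma_{d-1}+\sigma_d)\,d^2/\lambda\ge-C_\chi .
\]
Therefore $\|Y\|\le C_\chi$ and $|\eta|\le C_\chi d^{-1/2}$. By Lemma~\ref{lem:dual}, $\sum s_i^-\le C_\chi\sqrt m=o(d)$.

Let $z$ be deterministic and ordered, with $z_1=O(\theta)$, $z/\theta\to f$ and $\int fq\ge h_0/T$. Lemma~\ref{lem:sparse} and von Neumann's inequality give $\ip\eta\xi\le\ip{\sigma(Y)}z+o(d\theta)$. So \eqref{eq:dual} reduces to
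\begin{equation}\label{eq:upper2}
\Phi(X)+\lambda|\eta|^2\le\Phi(z)+o(d\theta).
\end{equation}
Take $z=\max(1,T^{-1})\theta\mathbf 1$. Since $\nabla\Phi(2\theta\mathbf 1)=\frac12\mathbf 1$, convexity gives $\Phi(X)\ge\Phi(2\theta\mathbf 1)+\frac12\|X\|_*-d\theta$. It follows that $\|X\|_*+\lambda|\eta|^2\le Cd\theta$, and hence
\begin{equation}\label{eq:train}
|AX-y|^2\le C\chi m,\qquad \ip WX=\frac{\ip\xi{AX}}{\sqrt{md}}\ge\sqrt{m/d}\,(1-C\sqrt\chi).
\end{equation}

\emph{Step 2: the limit law.} Let $\tau=\tau(T)$. If $T>T_N$, take $\tau'=\tau$ and $z=z^0=z^\tau$. If $T\le T_N$, take $\tau'$, $z^0$ and $z$ as in Section~\ref{sec:condensed}, but with $\gamma=\chi$ and with $a$ chosen so that $\ip{\bar q}z=\sqrt{m/d}$. Put $s^0=\tau'\bar q$. In both cases \eqref{eq:upper2} applies to $z$, and $\ip{s^0}z=\tau'\sqrt{m/d}+o(d\theta)$. Also $\Psi(z)\le C\chi d\theta$, as in \eqref{eq:bump}. Define $B_0$, $Y_0$ and $D$ with the singular vectors of $W$, so that $\|Y_0-\tau'W\|\to0$. By \eqref{eq:upper2} and \eqref{eq:train},
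\begin{equation}\label{eq:Dsmall}
\Psi(\sigma)\le D(X)\le\Psi(z)+\ip{s^0}z-\ip{Y_0}X+o(d\theta)\le C\sqrt\chi\,d\theta .
\end{equation}
Keeping only the contribution of \eqref{eq:Phi1} to $\Psi$, we get
\[
\frac1{d^2}\sum_{i<j}\varphi\Big(\frac{\sigma_i+\sigma_j}{z_i^0+z_j^0}\Big)\le C\sqrt\chi,\qquad\varphi(x)=x-1-\log x .
\]
Consider any sequence with $\chi\to0$ and $d\to\infty$ along which this bound and $\|X\|_*\le Cd\theta$ hold. Then $z^0/\theta\to b_\tau$ by Lemma~\ref{lem:compact}. By Fatou's lemma, every Helly limit $b$ of $\sigma/\theta$ satisfies $b(u)+b(v)=b_\tau(u)+b_\tau(v)$ almost everywhere. So $b=b_\tau$, which proves the assertion about the L\'evy distance.

\emph{Step 3: recovery.} Let $T_N<T<1$, and define $M$, $B$, $L$ and $\Delta$ as in Section~\ref{sec:rates}. By \eqref{eq:split}, $D(X)\ge D(B)+(1-2/M-2\tau)\|L\|_*$. Hence $D(B)+\|\Delta\|_*\le C\sqrt\chi\,d\theta$.

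In the bases $U_0,V_0$, at most $C\chi^{1/4}d$ rows have $\bar q_i<\chi^{1/4}$, and each row of $B-B_0$ has norm at most $2M\theta$. Lemma~\ref{lem:growth} controls the other rows, so $|B-B_0|^2\le C\chi^{1/4}d\theta^2$. By Lemma~\ref{lem:sparse}, $|AB_0-\xi|=o(\sqrt m)$. Now \eqref{eq:fit} and \eqref{eq:train} give $|A\Delta|^2\le C\chi^{1/4}m$.

We pass from the observed entries to all entries as in \cite{SS}. Let $\phi(x)=\min(1,x^2)$ and $\mathcal K=\{Z:\|Z\|_*\le C\sqrt\chi\,d\theta\}$. Symmetrization, contraction and comparison of signs with Gaussians \cite{LT} give
\[
\E\sup_{Z\in\mathcal K}\frac1m\Big|\sum_{i,j}\big(\mathbf 1_\Omega(i,j)-\alpha\big)\phi(dZ_{ij})\Big|
\le\frac Cm\sqrt\chi\,d\theta\ \E\|A^*\xi\|\le C\sqrt\chi .
\]
By the Efron--Stein inequality, the supremum has variance $O(1/m)$. Therefore $d^{-2}\sum\phi(d\Delta_{ij})\le C\chi^{1/4}$. Since $X-X_0=\Delta+B$ and $|B|^2=O(\alpha)$, the theorem follows. \qed

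\subsection{Proof of Lemma~\ref{lem:sparse}}
Let $P_\Omega$ be the projection onto the observed entries. By \eqref{eq:scales} we must show that
\[
\Big|P_\Omega\big(U_0\diag(z/\theta)V_0^T\big)-\Big(\int fq\Big)W\Big|=o(\sqrt d).
\]
Odd polynomials in $q$ are dense in $L^2(0,1)$, and $P_\Omega$ is a contraction. So it suffices to treat the matrices $W_j=(WW^T)^jW$, for which $\int fq=\int q^{2j+2}$ is the Catalan number $\mathsf C_{j+1}$. We have $d^{-1}\E|W|^2=1$ and $d^{-1}\E\ip{W_j}W\to\mathsf C_{j+1}$. It remains to prove that $d^{-1}\E|P_\Omega W_j|^2\to\mathsf C_{j+1}^2$.

Expand this quantity over pairs of walks of length $2j+1$ from a row $a$ to a column $b$ in the complete bipartite graph. Every edge must be used an even number of times in total. A pattern with $v$ vertices and $e$ distinct edges contributes $O(d^{v-1-e}(\alpha d)^{e-2j-1})$, with an extra factor $\alpha$ if $ab$ is not one of its edges. Since $\alpha\to0$ and $\alpha d\to\infty$, the surviving patterns are trees that contain $ab$ and in which every edge is used exactly twice. Each contributes $1+o(1)$.

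In such a tree, a walk from $a$ to $b$ uses $ab$ an odd number of times and every other edge an even number of times. So each walk uses $ab$ once, and the two walks share no other edge. Closing either walk with the step $ba$ gives the contour of a rooted plane tree with $j+1$ edges. The two plane trees can be chosen freely, which gives $\mathsf C_{j+1}^2$ patterns. \qed

\section{Discussion}\label{sec:discussion}

\subsection{Overview}
The two terms of the free energy have separate roles. The nuclear norm finds the low-rank signal. The entropy keeps all $d$ singular values away from zero, and the network stores the noise in this full-rank background, where it has little effect on predictions. The trained matrix is never rank-deficient in the setting of Theorem~\ref{thm:phases}, yet it approaches the target when $T\le1$.

\subsection{The two transitions}
A matrix in $\theta O_d$ can produce an output of size at most $(1+o(1))h_0d^{3/2}\theta=(1+o(1))T\sqrt m$. For $T>1$ this exceeds the size of the noise, and the background absorbs part of the signal as well. For $T<1$ the background must deform to hold the noise, which produces the extended law. The force $\tau q$ in \eqref{eq:MF} cannot exceed $1$, and $\int(2-q)^{-1}$ is finite, so the background has finite capacity. As in Bose--Einstein condensation, the excess at $T<T_N$ goes into a vanishing fraction of the modes. The exponent $2/5$ in this phase agrees with the one predicted in \cite{Def} in the absence of entropy.

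The data are necessary for an extended law. For $p\ge1$, Jensen's inequality and Lemma~\ref{lem:kernel} show that $\frac1p\int x^p\,d\mu-\frac12\iint k\,d\mu\,d\mu$ strictly decreases when a non-Dirac measure $\mu$ is replaced by the Dirac mass at its mean. The mean-field minimizer without data is therefore a Dirac mass, as conjectured in \cite[\S8.3]{CKM}.

\subsection{Open questions}
We have not bounded the time that the flow takes to converge. For matrix completion we have not proved the rates of Theorem~\ref{thm:rates}, and we allow a small positive training error. Finally, the confinement $\|X\|_*$ coincides with weight decay only when $N=2$. At larger depth, weight decay gives the concave energy $\sum_i\sigma_i^{2/N}$, which is not covered by our arguments.

\end{document}
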